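# On the Necessity of Relative Solidity in Separation and Set-Valued Optimization on Real Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex set with nonempty intrinsic core can be properly separated from every disjoint affine subspace. In this paper we study the converse, for arbitrary affine subspaces and arbitrary linear functionals. We prove that a convex set with this separation property is a countable union of faces with nonempty intrinsic core. It follows that the converse holds for closed convex subsets of complete metrizable linear spaces and their affine images, and for positive cones of vector lattices. In general it is false: we construct a vectorially closed cone with empty intrinsic core which has the property, and we show that in countable dimension the property admits no Borel criterion. For set-valued maps with closed convex graph in a complete metrizable linear space, relative solidity is shown to be equivalent to the scalarization of weak efficiency under all positive linear transformations. A similar converse is obtained for the Fritz John rule.

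*Keywords:* Separation theorem, intrinsic core, alternative theorem, set-valued optimization, weak efficiency

*2020 Mathematics Subject Classification:* 52A05, 46A22, 90C29, 90C46

## 1. Introduction

Most optimality conditions in convex vector optimization come from a separation theorem, and this theorem needs some kind of interior point. In a linear space without topology, the usual assumption is that a certain convex set is relatively solid, that is, has nonempty intrinsic core. Adán and Novo [1, 2] developed weak and proper efficiency on this basis. Hernández, Jiménez and Novo [7] introduced the relatively solid cone-subconvexlike set-valued maps, studied their composition with positive linear maps, and obtained for them an alternative theorem, scalarization theorems and multiplier rules. Assumptions of this kind also underlie later work (see, for example, Cuong, Mordukhovich, Nam and Cartmell [4], Díaz Millán and Roshchina [5], Novo and Zălinescu [15]). They exclude, however, the positive cones of $\ell^p$ and $L^p[0,1]$ for $p<\infty$, and the set of probability measures on $[0,1]$. So one would like to know whether a weaker assumption would support the same theory.

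Separating a point from a linear image of a convex set $A$ amounts to separating an affine subspace from $A$. The question is therefore which convex sets satisfy the geometric Hahn–Banach theorem of Mazur [13]. For cones, it asks for a converse of the fact that, given an order unit, each proper order ideal is annihilated by a nonzero positive functional (see Bonsall [3]).

Several related results are known. Klee [10, 11] studied proper convex sets which lie in no half-space, and the special role of countable dimension. McCarthy, Mikkola and Thomas [14] showed that a condition they call countable domination suffices to separate an algebraically closed cone from a point. Scott [16] avoids interior points by using maps with values in ordered spaces. The closest converse that we know is due to Ernst and Théra [6]: an unbounded closed convex subset of a Hilbert space can be separated by a closed hyperplane from every disjoint closed convex set if and only if it has finite codimension and nonempty relative interior. There the second set may be bent to fit the first one, which cannot be done with an affine subspace.

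In this work we prove that every convex set satisfying Mazur's theorem is countably dominated. No assumption is made on the set or on the space. As a consequence, relative solidity is necessary and sufficient for closed convex sets in complete metrizable linear spaces, separable or not, and for lattice cones. We also show that some convex sets with empty intrinsic core do satisfy the theorem. We do not classify these exceptions, and we prove that no Borel condition can do so. Throughout, subspaces need not be closed and linear maps need not be continuous.

Section 2 contains the definitions and their translation to cones. The converse theorem is proved in Section 3, and the exceptions are studied in Section 4. In Section 5 we obtain converses of the alternative and scalarization theorems of [7]. In Section 6 we do the same for the Fritz John rule.

## 2. Notations and preliminaries

Let $Y$ be a real linear space with algebraic dual $Y'$. For $A\subset Y$ we write $L(A)=\operatorname{span}(A-A)$ and $A^+=\{\varphi\in Y':\varphi\ge 0\text{ on }A\}$. Convex sets are nonempty and cones contain $0$. A convex cone $K$ is *generating* if $K-K=Y$. A *flat* is a nonempty affine subspace, and "countable" includes "finite".

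Let $A$ be convex and $a,b\in A$. We say that $a$ *dominates* $b$ if $a+t(a-b)\in A$ for some $t>0$. The intrinsic core $\operatorname{icr}(A)$ is the set of points which dominate every point of $A$. The set $A$ is *relatively solid* if $\operatorname{icr}(A)\neq\emptyset$, and *solid* if moreover $L(A)=Y$. The points dominated by $a$ form the smallest face $A_a$ containing $a$, and $a\in\operatorname{icr}(A_a)$ (see [5]).

We shall use the support theorem in the following form [8, Section 6].

**Theorem 2.1.** *If $B\subset Y$ is a relatively solid convex set and $0\notin\operatorname{icr}(B)$, then some $\varphi\in B^+$ is not identically zero on $B$.*

We say that a flat $M$ is *separated* from $A$ if some affine function on $Y$ vanishes on $M$, is nonnegative on $A$ and is not identically zero on $A$. This is only possible when $0\notin\operatorname{icr}(A-M)$.

**Definition 2.2.** Let $A\subset Y$ be convex.

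(a) $A$ has the *separation property* if every flat disjoint from $A$ is separated from $A$.

(b) $A$ has the *full separation property* if every flat $M$ with $0\notin\operatorname{icr}(A-M)$ is separated from $A$.

Clearly (b) implies (a). A relatively solid set satisfies (b): Theorem 2.1 applies to $A-M$, and a linear functional bounded above on $M$ is constant on $M$.

The first of the next two notions is taken from [14], where it is stated for preorders.

**Definition 2.3.** A convex set $A$ is *countably dominated* if it contains a sequence $(a_n)$ such that each point of $A$ is dominated by some $a_n$. It is *$\sigma$-directed* if, for each sequence in $A$, one point of $A$ dominates all its terms.

Domination is transitive, so $A$ is relatively solid if and only if it has both properties.

**Proposition 2.4.** *Every closed convex subset of a complete metrizable topological linear space is $\sigma$-directed. Affine images, finite products and finite sums of $\sigma$-directed sets are $\sigma$-directed.*

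**Proof.** Let $a_0,a_1,\ldots\in A$. Choose $t_n>0$, with $\sum_{n\ge1}t_n<1$, so small that the series $a=a_0+\sum_{n\ge1}t_n(a_n-a_0)$ converges. Then $a$ and the points
$$b_n=a_0+(1-t_n)^{-1}\sum_{i\ne n}t_i(a_i-a_0)$$
belong to $A$, and $a=t_na_n+(1-t_n)b_n$. Hence $a$ dominates $a_n$ for all $n\geq1$. The second assertion follows from the definition. □

Let $P$ be a generating convex cone in a linear space $V$. We write $v\le w$ if $w-v\in P$. A subspace $N\subset V$ is called *supported* if some $\varphi\in P^+\setminus\{0\}$ vanishes on $N$. Notice that $P+N\ne V$ if and only if $-p\notin P+N$ for some $p\in P$. This is the case whenever $P\neq\{0\}$ is pointed and $N\cap P=\{0\}$.

**Lemma 2.5.** *If $P+N+E=V$ for a finite dimensional subspace $E$, then $P+N$ is solid. If, in addition, $P+N\neq V$, then $N$ is supported.*

**Proof.** As $P$ is generating, there is $u\in P$ with $-u\le b\le u$ for all $b$ in a basis of $E$. Then each $v\in V$ satisfies $v+\lambda u\in P+N$ for large $\lambda$, so $P+N$ is solid. If $v\notin P+N$, Theorem 2.1 applied to $P+N-v$ gives a nonzero functional bounded below on the cone $P+N$, and hence nonnegative on it. □

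To a convex set $A\subset Y$ we associate
$$P=\operatorname{cone}(A\times\{1\}),\qquad V=P-P\subset Y\times\mathbb R. \tag{1}$$
This cone is pointed, and $a$ dominates $b$ if and only if $(b,1)\le\lambda(a,1)$ for some $\lambda>0$. If $A$ is the level set $\{h=1\}$ of a cone on which the linear functional $h$ is strictly positive, then $P$ is linearly isomorphic to that cone.

**Proposition 2.6.** *Let $P$ and $V$ be given by (1).*

(i) *$A$ has the separation property if and only if every subspace $N\subset V$ with $N\cap P=\{0\}$ is supported.*

(ii) *$A$ has the full separation property if and only if every subspace $N\subset V$ with $P+N\ne V$ is supported.*

**Proof.** Subspaces contained in $Y\times\{0\}$ are supported by the last coordinate. Every other subspace of $V$ has the form $N_M=V\cap\operatorname{span}(M\times\{1\})$ for a flat $M$.

Let $M$ be any flat. Affine functions on $Y$ correspond to linear functionals on $Y\times\mathbb R$. A functional on $V$ vanishing on $N_M$ extends to one on $Y\times\mathbb R$ vanishing on $M\times\{1\}$. So $M$ is separated from $A$ if and only if $N_M$ is supported. Since $M\cap A=\emptyset$ means $N_M\cap P=\{0\}$, we obtain (i).

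For (ii), let us see that $0\in\operatorname{icr}(A-M)$ if and only if $P+N_M=V$. Suppose the former, and let $a\in A$, $m\in M$. Then $-t(a-m)=b-m'$ for some $t>0$, $b\in A$, $m'\in M$. Hence $t(a,1)+(b,1)\in N_M$ and $-(a,1)\in P+N_M$.

Conversely, let $P+N_M=V$ and $a\in A$. There are $b\in A$ and $t\ge0$ with $m=(a+tb)/(1+t)\in M$. Thus the convex set $A-M$ contains $0$. It is also invariant under translations by $L(M)$. So for every $m'\in M$,
$$-\frac{a-m'}{1+t}=\frac{t}{1+t}(b-m)+\frac{m'-m}{1+t}\in A-M .$$
Therefore $0\in\operatorname{icr}(A-M)$. □

**Proposition 2.7.** *For a generating convex cone $K\subset Y$ the following statements are equivalent:*

(a) *$K$ has the separation property.*

(b) *Every subspace $N\subset Y$ with $K+N\ne Y$ is supported.*

(c) *$K$ has the full separation property.*

**Proof.** (a) ⇒ (b). Take $k\in K$ with $-k\notin K+N$. The flat $-k+N$ misses $K$. The linear part of a separating function is nonzero, vanishes on $N$ and is bounded below on $K$.

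(b) ⇒ (c). Let $0\notin\operatorname{icr}(K-M)$. If $K+\operatorname{span}(M)\ne Y$, a functional supporting $\operatorname{span}(M)$ separates $M$ from $K$. Otherwise $K+L(M)$ is solid by Lemma 2.5, and Theorem 2.1 applies to $K-M$.

(c) ⇒ (a) is clear. □

We denote by $\mathbb R^{(\mathbb N)}$ the space of finitely supported sequences and by $e_1,e_2,\ldots$ its unit vectors. We put $V_n=\operatorname{span}(e_1,\ldots,e_n)$ and $V_0=\{0\}$. The next example is classical.

**Example 2.8.** Let $\Lambda\subset\mathbb R^{(\mathbb N)}$ consist of $0$ and the sequences whose last nonzero term is positive. It is a pointed convex cone, generated by the countably many vectors $e_{n+1}+q$ with $n\geq0$ and $q\in V_n$ rational. Since $e_{n+1}+te_n\in\Lambda$ for all real $t$, we have $\Lambda^+=\{0\}$.

## 3. A converse of the separation theorem

In this section $P$ is a pointed generating convex cone in $V$. We shall build a subspace which meets $P$ only at $0$ and is not supported. The first lemma enlarges a subspace so that all its supporting functionals vanish at a given point. The second one provides the vectors needed for this.

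**Lemma 3.1.** *Let $N$ be a subspace with $N\cap P=\{0\}$ and let $u\in P$. Assume that $w,v_1,v_2,\ldots\in V$ satisfy*
$$v_n\le w,\qquad -v_n\notin P+N+\mathbb Ru+\operatorname{span}(v_1,\ldots,v_{n-1})\qquad\text{for all }n. \tag{2}$$
*Then there is a subspace $N'$, with $N\subset N'\subset N+\operatorname{span}(u,v_1,v_2,\ldots)$ and $N'\cap P=\{0\}$, such that $\varphi(u)=0$ for every $\varphi\in P^+$ vanishing on $N'$.*

**Proof.** Put $N_0=N$. Suppose that we have constructed $N_{n-1}\subset N+\operatorname{span}(u,v_1,\ldots,v_{n-1})$ with $N_{n-1}\cap P=\{0\}$.

If $v_n-tu\in P+N_{n-1}$ for all $t\ge n$, we stop and take $N'=N_{n-1}$. Indeed, any $\varphi\in P^+$ vanishing on $N'$ then satisfies $\varphi(v_n)\ge t\varphi(u)\ge0$ for all $t\geq n$.

Otherwise choose $t_n\ge n$ with $r_n=v_n-t_nu\notin P+N_{n-1}$. By (2), also $-r_n\notin P+N_{n-1}$. Hence $N_n=N_{n-1}+\mathbb Rr_n$ meets $P$ only at $0$.

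If the process never stops, take $N'=\bigcup_nN_n$. For $\varphi\in P^+$ vanishing on $N'$ we have $\varphi(w)\ge\varphi(v_n)=t_n\varphi(u)\ge0$ for all $n$, so $\varphi(u)=0$. □

**Lemma 3.2.** *Let $H$ be a subspace such that $P+H+E\ne V$ for every subspace $E$ of countable dimension. Then there exist $w,v_1,v_2,\ldots\in V$ such that*
$$v_n\le w,\qquad -v_n\notin P+H+\operatorname{span}(v_1,\ldots,v_{n-1})\qquad\text{for all }n.$$

**Proof.** Write $P_E=P+H+E$. Call $w\in P$ *minimal over* $E$ if $-w\notin P_E$ and every $p\in P$ satisfies
$$p-w\in P_E\quad\text{or}\quad -p\in P_E+\mathbb Rw. \tag{3}$$

*Case 1.* There is a finite dimensional subspace $E_0$ such that no element is minimal over any finite dimensional $E\supset E_0$.

Fix $w\in P$ with $-w\notin P_{E_0}$. Suppose that $E=E_0+\operatorname{span}(v_1,\ldots,v_{n-1})$ satisfies $-w\notin P_E$. As $w$ is not minimal over $E$, some $p\in P$ violates both conditions in (3). Put $v_n=w-p$. Then $v_n\le w$ and $-v_n\notin P_E$.

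To continue the induction we need $-w\notin P_E+\mathbb Rv_n$. If this were false, we would have $sp-(1+s)w\in P_E$ for some $s\in\mathbb R$. For $s=0$ this gives $-w\in P_E$. For $s<0$ it gives $-p\in P_E+\mathbb Rw$. For $s>0$, adding $w$ and dividing by $s$, it gives $p-w\in P_E$. All three are excluded.

*Case 2.* Every finite dimensional subspace is contained in a finite dimensional subspace over which some element is minimal.

Then we can choose finite dimensional subspaces $E_1\subset E_2\subset\cdots$ and elements $w_n\in E_{n+1}$, with $w_n$ minimal over $E_n$. The union $E$ of the $E_n$ has countable dimension, so there is $w\in P$ with $-w\notin P_E$. In particular $-w\notin P_{E_n}+\mathbb Rw_n$, and the minimality of $w_n$ yields $w-w_n\in P_{E_n}$.

Thus there is $v_n\in w_n+H+E_n$ with $v_n\le w$. We have $v_1,\ldots,v_{n-1}\in H+E_n$, and $-v_n\notin P_{E_n}$ because $-w_n\notin P_{E_n}$. The conclusion follows. □

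**Theorem 3.3.** *Let $A$ be a convex subset of a real linear space. If $A$ has the separation property, then:*

(i) *$A$ is countably dominated.*

(ii) *There is $a\in A$ such that, for every $b\in A$ dominating $a$, the nonnegative affine functions on $A_b$ which vanish at $a$ span a finite dimensional space.*

**Proof.** Let $P$ and $V$ be given by (1).

(i) Let $\kappa$ be the least dimension of a subspace $E$ with $P+E=V$. If $\kappa$ is countable, such an $E$ lies in the span of a sequence $(a_n,1)$ with $a_n\in A$. Every element of $P$ is then below a multiple of some sum $\sum_{i\le n}(a_i,1)$. So each point of $A$ is dominated by one of the points $(a_1+\cdots+a_n)/n$.

Suppose that $\kappa$ is uncountable. Choose $u_\alpha\in P$, $\alpha<\kappa$, with
$$P+\operatorname{span}\{u_\alpha:\alpha<\kappa\}=V. \tag{4}$$
We construct increasing subspaces $N_\alpha$, $\alpha\le\kappa$, with $N_\alpha\cap P=\{0\}$ and $\dim N_\alpha\le|\alpha|+\aleph_0$. We start from $N_0=\{0\}$ and take unions at limit ordinals.

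For $\alpha<\kappa$, the subspace $H=N_\alpha+\mathbb Ru_\alpha$ satisfies the hypothesis of Lemma 3.2, since $|\alpha|+\aleph_0<\kappa$. So Lemma 3.1, with $N=N_\alpha$ and $u=u_\alpha$, provides $N_{\alpha+1}$.

If $\varphi\in P^+$ vanishes on $N_\kappa$, then $\varphi(u_\alpha)=0$ for all $\alpha$. By (4), $\varphi\ge0$ on $V$, so $\varphi=0$. This contradicts Proposition 2.6(i).

(ii) For $w\in P$ let $I_w=\{v\in V:-\lambda w\le v\le\lambda w\text{ for some }\lambda>0\}$. If $w=(b,1)$, the nonnegative affine functions on $A_b$ correspond to the functionals on $I_w$ which are nonnegative on $P\cap I_w$. By (i) there are $p_m\in P\setminus\{0\}$ with $P\subset\bigcup_mI_{p_m}$.

Assume that (ii) fails. Starting from $w_0=0$ and $N_0=\{0\}$, we construct $w_m\in P$ and increasing subspaces $N_m\subset I_{w_m}$ with $N_m\cap P=\{0\}$. At step $m$ put $u=w_{m-1}+p_m$. There is $w_m\in P$ such that $u\in I_{w_m}$ and the convex cone
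$$S=\{\varphi\in (I_{w_m})':\varphi\ge0\text{ on }P\cap I_{w_m},\ \varphi(u)=0\}$$
has infinite dimension. Its elements vanish on $I_u$.

Choose linearly independent $\varphi_+,\varphi_-\in S$ and $v_1\in I_{w_m}$ with $\varphi_+(v_1)>0>\varphi_-(v_1)$. After scaling, $v_1\le w_m$. Every element of $S$ can be moved into $S_1=\{\varphi\in S:\varphi(v_1)=0\}$ by adding a nonnegative multiple of $\varphi_+$ or $\varphi_-$. So $S_1$ also has infinite dimension.

Repeating this, we obtain $v_n\le w_m$ in $I_{w_m}$ and $\varphi_n\in S$ with $\varphi_n(v_n)>0$ and $\varphi_n(v_i)=0$ for $i<n$. If $-v_n=p+z$ with $p\in P$ and $z\in I_u+\operatorname{span}(v_1,\ldots,v_{n-1})$, then $p\in I_{w_m}$ and $\varphi_n(p)<0$, which is impossible. As $N_{m-1}+\mathbb Ru\subset I_u$, condition (2) holds, and Lemma 3.1 provides $N_m\subset I_{w_m}$.

A functional in $P^+$ vanishing on $N_m$ vanishes at $u$, and hence at $p_m$. So $\bigcup_mN_m$ is not supported, again a contradiction. □

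**Corollary 3.4.** *Let $A$ be a $\sigma$-directed convex set, for instance an affine image of a closed convex subset of a complete metrizable topological linear space. The following statements are equivalent:*

(a) *$A$ is relatively solid.*

(b) *$A$ has the full separation property.*

(c) *$A$ has the separation property.*

**Proof.** We already know that (a) ⇒ (b) ⇒ (c). Under (c), $A$ is countably dominated and $\sigma$-directed, so it is relatively solid. □

**Remark 3.5.** The corollary cannot be proved by looking for non-support points, or by testing flats of countable dimension. Let $I$ be uncountable and let $A$ be the cone of nonnegative elements of $\ell^\infty(I)$ with countable support. It is closed and has empty intrinsic core. Nevertheless, every flat in $A-A$ of dimension less than $|I|$ is separated from $A$ by a coordinate functional.

For lattice cones no completeness is needed.

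**Corollary 3.6.** *The positive cone $K$ of a vector lattice $Y$ has the separation property if and only if it is solid.*

**Proof.** Suppose that $K$ has the separation property and is not solid. By Theorem 3.3 there are $0\le u_1\le u_2\le\cdots$ whose principal ideals cover $Y$. These ideals are proper.

Every proper ideal lies in a proper prime ideal $Q$, and $Y/Q$ is totally ordered [12, §33]. Since $K+Q\neq Y$, Proposition 2.7 gives a nonzero positive functional vanishing on $Q$. It is a lattice homomorphism, because it factors through $Y/Q$. So, after passing to a subsequence of $(u_n)$, we have lattice homomorphisms $\delta_n:Y\to\mathbb R$ with $\delta_n(u_n)=0<\delta_n(u_{n+1})$.

The map $\Phi=(\delta_n)$ takes values in $\mathbb R^{(\mathbb N)}$. It is onto, since the last nonzero term of $\Phi(u_{n+1})$ is the $n$-th one. As $\Phi(y^+)=\Phi(y)^+$, the cone $\Phi(K)$ is generated by the unit vectors.

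Sending the unit vectors onto the generators of $\Lambda$ in Example 2.8, we get a linear surjection $T:Y\to\mathbb R^{(\mathbb N)}$ with $T(K)=\Lambda$. Then $K+\ker T\ne Y$ and $\ker T$ is not supported, which contradicts Proposition 2.7. □

## 4. Separation without relative solidity

Now we show that the exceptions allowed by Theorem 3.3 do occur. We begin with a sufficient condition. The last step of its proof is the classical separation argument in countable dimension (see Klee [11]).

**Proposition 4.1.** *Let $P$ be a pointed generating convex cone in $V=\mathbb R^{(\mathbb N)}$ such that every $P\cap V_n$ is closed. Assume that there is $u\in P$ such that*
$$P+\mathbb Ru+\operatorname{span}(S)=V\quad\text{whenever }S\subset P\text{ spans an infinite dimensional space.} \tag{5}$$
*Then every subspace $N$ with $N\cap P=\{0\}$ is supported.*

**Proof.** We have $P+N\neq V$. If $P\cap(V_n+N)$ spans an infinite dimensional space for some $n$, then $P+N+V_n+\mathbb Ru=V$ by (5), and Lemma 2.5 applies.

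Otherwise, for each $n$ there is $m\ge n$ with $P\cap(V_n+N)\subset V_m$. Then
$$(P+N)\cap V_n=\big((P\cap V_m)+(N\cap V_m)\big)\cap V_n .$$
In finite dimension, the sum of a closed convex cone and a subspace meeting it only at $0$ is closed. So all finite dimensional sections of $P+N$ are closed.

Take $y\notin P+N$. By compactness we can choose successively $\varepsilon_n>0$ such that the boxes $y+\sum_{i\le n}[-\varepsilon_i,\varepsilon_i]e_i$ miss $P+N$. Their union $Q$ is solid and convex. Theorem 2.1, applied to $P+N-Q$, gives a nonzero functional bounded below on $P+N$, and this functional supports $N$. □

**Example 4.2.** Let $P$ be the cone of polynomials in one variable which are nonnegative on $\mathbb R$, and let $A=\{p\in P:\int_0^1p=1\}$. No polynomial dominates one of higher degree, so $\operatorname{icr}(A)=\emptyset$. If $p\in P$ and $\deg q\le\deg p$, then $|q|\le\lambda(1+p)$ for some $\lambda$. Hence (5) holds with $u=1$, and $A$ has the separation property.

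The full separation property fails. Indeed, $-x^2\notin P+\mathbb R1$, while the inequality $\varphi(q)^2\le\varphi(1)\varphi(q^2)$, valid for $\varphi\in P^+$, shows that $\mathbb R1$ is not supported.

Even the full separation property does not imply relative solidity. With the Euclidean norm, define $C_1=\mathbb R_+e_1$ and
$$C_{n+1}=\{k+y+te_{n+1}:\ k\in C_n,\ y\in V_n,\ t\ge0,\ \|y\|^2\le tk_n\}, \tag{6}$$
where $k_n$ is the $n$-th term of $k$. Let $C=\bigcup_nC_n$. The *level* of a nonzero sequence is the index of its last nonzero term. We denote by $\sigma$ the shift $(x_1,x_2,\ldots)\mapsto(x_2,x_3,\ldots)$.

**Lemma 4.3.**

(i) *$C$ is a convex cone which contains all the $e_n$ and is contained in $\Lambda$. Each section $C\cap V_n$ equals $C_n$ and is closed.*

(ii) *$\sigma(C)=C$.*

(iii) *If $k,k'\in C$ have levels $n<m$ and $z\in V_n$, then $k'+z+\lambda k\in C$ for some $\lambda>0$.*

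**Proof.** (i) Convexity follows by induction, since $\{(y,s,t):s,t\ge0,\ \|y\|^2\le st\}$ is a convex cone. In (6), $t=0$ forces $y=0$. Hence $C_{n+1}\cap V_n=C_n$ and $C\subset\Lambda$. Taking $k=y=0$ we get $e_{n+1}\in C$.

If $x=k+y+te_{n+1}$ as in (6), then $t\le\|x\|$ and $\|k\|\le\|x\|+(t\|k\|)^{1/2}$. So $k$, $y$ and $t$ stay bounded when $x$ does, and closedness follows by induction.

(ii) We have $\sigma(C_1)=\{0\}$ and $\sigma(C_2)=C_1$. For $n\ge2$, $(\sigma k)_{n-1}=k_n$, and $\sigma$ maps each ball centered at $0$ in $V_n$ onto the ball of the same radius in $V_{n-1}$. By (6) and induction, $\sigma(C_{n+1})=C_n$.

(iii) We use induction on $m$. Write $k'=k''+y+te_m$ with $t>0$, $k''\in C_{m-1}$, $y\in V_{m-1}$ and $\|y\|^2\le tk''_{m-1}$.

If $m=n+1$, then $\|y+z\|^2\le t(k''_n+\lambda k_n)$ for large $\lambda$, and so $(k''+\lambda k)+(y+z)+te_m\in C_m$.

Let $m>n+1$. We may suppose that $k''_{m-1}>0$. Indeed, otherwise $y=0$, and we replace $(k'',y)$ by $(k''+te_{m-1},-te_{m-1})$. By the induction hypothesis, $k''+z+\lambda k\in C_{m-1}$ for some $\lambda>0$. This vector has the same $(m-1)$-th term as $k''$, so adding $y+te_m$ gives an element of $C_m$. □

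Recall that a convex set is vectorially closed when it meets each line in a closed set (see [1]).

**Theorem 4.4.** *The cone $C$ is pointed, generating and vectorially closed, and $\operatorname{icr}(C)=\emptyset$. It has the full separation property.*

**Proof.** The first sentence follows from Lemma 4.3(i), because no element of $C_n$ dominates $e_{n+1}$.

A subset of $C$ spanning an infinite dimensional space has elements of arbitrarily high level. So Lemma 4.3(iii) gives (5) with $u=0$. By Proposition 4.1, every subspace meeting $C$ only at $0$ is supported.

Now let $N$ be any subspace with $C+N\ne\mathbb R^{(\mathbb N)}$. By Proposition 2.7 we have to prove that $N$ is supported. In view of Lemma 4.3(ii), if $\varphi$ supports $\sigma^j(N)$ then $\varphi\circ\sigma^j$ supports $N$.

Let $j\ge0$ be the least index with $-e_{j+1}\notin C+N$. Then $\ker\sigma^j=V_j\subset C+N$, and so $-e_1\notin C+\sigma^j(N)$. Replacing $N$ by $\sigma^j(N)$, we may assume that
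$$-e_1\notin C+N. \tag{7}$$

If $N\cap C=\{0\}$ we are done. Otherwise take $k\in N\cap C$ of level $n$. It is enough to see that $\sigma^n(N)\cap C=\{0\}$. If not, there are $v\in N$ and $k'\in C$, of level greater than $n$, with $v-k'\in V_n$. Lemma 4.3(iii), with $z=v-k'-e_1$, gives $v-e_1+\lambda k\in C$. This contradicts (7). □

Next we show that the exceptions have no simple description. Let $\prec$ be a linear order on $\mathbb N=\{1,2,\ldots\}$ without a largest element. In the space $V$ with basis $e_0,e_1,\ldots$, let $P$ be the convex cone generated by the basis vectors and by
$$g_{i,j,n}=e_j-ne_i+n(n+i+j)e_0\qquad(i\prec j,\ n\in\mathbb N).$$
The sum $h$ of the coordinates is positive at every generator. Put $A_\prec=\{p\in P:h(p)=1\}$.

**Theorem 4.5.** *The set $A_\prec$ has the separation property if and only if no strictly $\prec$-increasing sequence is $\prec$-bounded above.*

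**Proof.** In this proof, the level of $v\notin\mathbb Re_0$ is the $\prec$-largest $i\geq1$ at which $v$ has a nonzero coordinate. For $v\in P$ this coordinate is positive.

Suppose that $i_1\prec i_2\prec\cdots\prec j$, and put $v_n=e_{i_n}-(1+i_n+j)e_0$. Then $e_j-v_n=g_{i_n,j,1}\in P$. Comparing levels, we see that (2) holds with $N=\{0\}$, $u=e_0$ and $w=e_j$. Let $N'$ be given by Lemma 3.1. If $\varphi\in P^+$ vanishes on $N'$, then $\varphi(e_0)=0$. So $\varphi(e_l)\ge n\varphi(e_i)\ge0$ for all $i\prec l$ and all $n$, and hence $\varphi=0$. Thus the separation property fails.

Now suppose that there is no such sequence, and let $N\ne\{0\}$ be a subspace with $N\cap P=\{0\}$. (The subspace $\{0\}$ is supported by $h$.) Put $W_i=\operatorname{span}(\{e_0\}\cup\{e_l:l\preceq i\})$.

Let $v=e_i+\sum_{l\prec i}c_le_l+c_0e_0$ belong to $N$. We have $0\le e_l\le e_i/n+(n+l+i)e_0$ for $l\prec i$. Taking $n\ge2\sum_l|c_l|$, we get $e_i\le v+e_i/2+\lambda e_0$ for some $\lambda$. It follows that
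$$(P\cap W_i)+\mathbb Rv+\mathbb Re_0=W_i. \tag{8}$$
If the levels of the elements of $N$ are not bounded above, (8) gives $P+N+\mathbb Re_0=V$, and $N$ is supported by Lemma 2.5.

Otherwise there is a largest level $i$, and $N\subset W_i$. By (8) and Lemma 2.5, some nonzero functional $\varphi$ on $W_i$ is nonnegative on $P\cap W_i$ and vanishes on $N$. By (8) again $\varphi(e_0)\neq0$, so we may take $\varphi(e_0)=1$. Put $x_l=\varphi(e_l)$ for $l\preceq i$, and $c=x_i+1+i$. From $\varphi(g_{l,i,1})\ge0$ we get $x_l-l\le c$ for all $l\preceq i$.

We have $ns-n^2\le(s^+)^2$ for every real $s$, where $s^+=\max\{s,0\}$. So, to extend $\varphi$ to an element of $P^+$, it is enough to find values $x_j=\varphi(e_j)$, $j\succ i$, such that
$$x_j\ge\big((x_l-l-j)^+\big)^2\qquad\text{for all }l\prec j. \tag{9}$$

To a chain $i\prec j_1\prec\cdots\prec j_r$ assign the value $s_r$, where $s_0=c$ and $s_q=((s_{q-1}-j_q)^+)^2$. For fixed $j\succ i$, the chains of positive value with all terms $\preceq j$ form a tree under extension. This tree is finitely branching, because $s_q>0$ requires $j_q<s_{q-1}$ in the usual order. It has no infinite branch by assumption. By König's lemma it is finite.

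Hence we can define $x_j$ as the largest value of a chain ending at $j$. For $l\preceq i$, (9) follows from the chain $i\prec j$. For $i\prec l\prec j$, it follows by appending $j$ to a chain of value $x_l$ ending at $l$. So $N$ is supported. □

Let $\mathbb Q^{(\mathbb N)}$ be the countable set of rational vectors in $\mathbb R^{(\mathbb N)}$. Its subsets form a Cantor space.

**Corollary 4.6.** *The family of nonempty sets $S\subset\mathbb Q^{(\mathbb N)}$ such that $\operatorname{conv}(S)$ has the separation property is not analytic. In particular, it is not Borel.*

**Proof.** Given a linear order $R$ on $\mathbb N$, let $\prec$ put first the even numbers, ordered as the reverse of $R$, and then the odd numbers in their usual order. Identify $V$ with $\mathbb R^{(\mathbb N)}$ by renumbering the basis. The set $S_R$ of the points $g/h(g)$, where $g$ runs over the generators of $P$, depends continuously on $R$, and $\operatorname{conv}(S_R)=A_\prec$.

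By Theorem 4.5, this set has the separation property if and only if $R$ is a well-order. The set of well-orders of $\mathbb N$ is not analytic [9, Section 27]. □

**Remark 4.7.** Relative solidity of $\operatorname{conv}(S)$, in contrast, is a Borel condition. It says that the barycenter of some finite subset of $S$ dominates each point of $S$, and each such domination involves only finitely many points of $S$.

## 5. Scalarization

From now on $K\subset Y$ and $D\subset Z$ are pointed relatively solid convex cones in real linear spaces. We shall use that $\operatorname{icr}(D)+D=\operatorname{icr}(D)$.

We recall some notions from [7]. Let $F:X\to2^Y$ have nonempty values. The map $F$ is *$K$-subconvexlike* if $F(X)+\operatorname{icr}(K)$ is convex, and *relatively solid $K$-subconvexlike* if this set is also relatively solid. A pair $(x_0,y_0)$ with $y_0\in F(x_0)$ is a *weak-vectorial minimizer* of $F$ if $(F(X)-y_0)\cap(-\operatorname{icr}(K))=\emptyset$. The set of linear maps $T:Y\to Z$ with $T(K)\subset D$ is denoted by $\mathcal L_+(Y,Z)$.

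We need two lemmas. A set $B$ is *open along* a subspace $L$ if, for all $b\in B$ and $l\in L$, we have $b+tl\in B$ for small $t>0$. For instance, $\operatorname{icr}(D)$ is open along $L(D)$.

**Lemma 5.1.** *Let $B\subset Z$ be a convex set, open along $L$, with $0\notin B$, and let $q:Z\to Z/L$ be the quotient map. If $q(B)$ is an affine image of a set with the full separation property, then $B^+\ne\{0\}$.*

**Proof.** Let $q(B)=\alpha(A)$, where $A\subset Y$ has the full separation property and $\alpha:Y\to Z/L$ is affine.

Suppose first that $0\notin\operatorname{icr}(q(B))$. If $0\notin\alpha(Y)$, take a linear functional $\psi$ equal to $1$ on $\alpha(Y)$. Otherwise $M=\alpha^{-1}(0)$ is a flat. The linear part of $\alpha$ maps $A-M$ onto $q(B)$, so $0\notin\operatorname{icr}(A-M)$. A function separating $M$ from $A$ has the form $\psi\circ\alpha$ with $\psi$ linear. In both cases $\psi\circ q\in B^+\setminus\{0\}$.

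Suppose now that $0\in\operatorname{icr}(q(B))$, and pick $b\in B\cap L$. Given $b'\in B$, there are $t>0$ and $b''\in B$ with $q(b'')=-tq(b')$. The point $c=(b''+tb')/(1+t)\in B\cap L$ dominates $b'$. Moreover $b$ dominates $c$, because $b-c\in L$. So $b\in\operatorname{icr}(B)$, and Theorem 2.1 applies. □

**Lemma 5.2.** *Let $A\subset Y$ be a convex set without the full separation property, and let $a_0\in A$. There is an affine map $\alpha$ from $Y$ into a linear space $W\ne\{0\}$ such that $\alpha(a_0)=0$ and the cone $\Gamma=\operatorname{cone}(\alpha(A))$ is pointed, with $\Gamma^+=\{0\}$.*

**Proof.** Let $P$ and $V$ be given by (1). By Proposition 2.6 there is an unsupported subspace $N$ with $P+N\ne V$. By Lemma 2.5, the cone $Q=P+N+\mathbb R(a_0,1)$ is different from $V$. Put $W=V/(Q\cap(-Q))$, extend the quotient map linearly to $\pi:Y\times\mathbb R\to W$, and set $\alpha(y)=\pi(y,1)$. Then $\Gamma=\pi(Q)$ is pointed, and a nonzero element of $\Gamma^+$ would give a functional supporting $N$. □

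**Theorem 5.3.** *Let $F$ be $K$-subconvexlike and $A=F(X)+\operatorname{icr}(K)$. The following statements are equivalent:*

(a) *$A$ has the full separation property.*

(b) *For all $Z$, $D$, $T\in\mathcal L_+(Y,Z)$ and $z\in Z$ such that $(T(F(X))-z)\cap(-\operatorname{icr}(D))=\emptyset$, there is $\psi\in D^+\setminus\{0\}$ with $\psi(Ty)\ge\psi(z)$ for all $y\in F(X)$.*

(c) *For all $Z$, $D$ and $T\in\mathcal L_+(Y,Z)$, every weak-vectorial minimizer of $T\circ F$ minimizes $\psi\circ T\circ F$ for some $\psi\in D^+\setminus\{0\}$.*

*If $A$ is $\sigma$-directed, and in particular if the graph of $F$ is closed and convex in a product of complete metrizable topological linear spaces, they are also equivalent to:*

(d) *$F$ is relatively solid $K$-subconvexlike.*

**Proof.** (a) ⇒ (b). We have $T(\operatorname{icr}(K))+\operatorname{icr}(D)=\operatorname{icr}(D)$. Indeed, one inclusion follows from $T(K)\subset D$. For the other, write $d=T(\varepsilon k)+(d-\varepsilon Tk)$ with $k\in\operatorname{icr}(K)$ and $\varepsilon>0$ small. So the set
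$$B=T(F(X))+\operatorname{icr}(D)-z=T(A)+\operatorname{icr}(D)-z$$
satisfies the hypotheses of Lemma 5.1 with $L=L(D)$.

Take $\psi\in B^+\setminus\{0\}$ and $d_0\in\operatorname{icr}(D)$. Then $\psi(Ty-z+d+\varepsilon d_0)\ge0$ for all $y\in F(X)$, $d\in D$ and $\varepsilon>0$. This gives $\psi\in D^+$ and $\psi(Ty)\ge\psi(z)$.

(b) ⇒ (c) is clear.

(c) ⇒ (a). Suppose that (a) fails. Take any $x_0\in X$, $y_0\in F(x_0)$ and $k_0\in\operatorname{icr}(K)$, and apply Lemma 5.2 at $a_0=y_0+k_0$. Let $T$ be the linear part of $\alpha$. As $A$ is open along $L(K)$ and $\Gamma$ is pointed, $T$ vanishes on $L(K)$. Hence $T(F(X))-Ty_0=\alpha(A)$.

Choose $d\in W$ with $-d\notin\Gamma$, and let $Z=W$, $D=\mathbb R_+d$. Then $T\in\mathcal L_+(Y,Z)$, and $(x_0,Ty_0)$ is a weak-vectorial minimizer of $T\circ F$. Any scalarizing functional would belong to $\Gamma^+=\{0\}$. So (c) fails.

The last assertion follows from Proposition 2.4 and Corollary 3.4. □

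**Remark 5.4.** Statements (b) and (c) are the conclusions of Theorems 3.9 and 4.1 of [7] for the maps $T\circ F-z$ and $T\circ F$. Thus, for maps with closed convex graph in a complete metrizable linear space, no assumption weaker than relative solidity yields those conclusions under all positive linear maps. For general subconvexlike maps there is a strictly weaker one, as the map $F(x)=\{x\}$ on $X=C$, with $K=\{0\}$, shows.

## 6. Lagrange multiplier rules

Let $X$ be a convex subset of a real linear space. Let $f:X\to Y$ be $K$-convex, that is, $tf(x)+(1-t)f(x')-f(tx+(1-t)x')\in K$ for all $x,x'\in X$ and $t\in[0,1]$. Let $g:X\to Z$ be $D$-convex. We consider the problem
$$(CP)\qquad K\text{-}\mathrm{Min}\ f(x)\quad\text{subject to }x\in X,\ g(x)\in-D .$$
A feasible point $x_0$ is a weak-vectorial solution if no feasible $x$ satisfies $f(x)-f(x_0)\in-\operatorname{icr}(K)$. A *Fritz John pair* at $x_0$ is a nonzero $(\varphi,\psi)\in K^+\times D^+$ such that
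$$\psi(g(x_0))=0,\qquad\varphi(f(x))+\psi(g(x))\ge\varphi(f(x_0))\quad\text{for all }x\in X .$$
By Theorem 4.2 of [7], such a pair exists when $(f,g)$ is relatively solid $K\times D$-subconvexlike. We determine the domains on which this hypothesis can be omitted.

**Theorem 6.1.** *Let $X$ be a convex set.*

(i) *If $X$ has the full separation property, then every weak-vectorial solution of every problem $(CP)$ on $X$ has a Fritz John pair.*

(ii) *Otherwise, every $x_0\in X$ solves a problem $(CP)$ with $Y=\mathbb R$, $K=\mathbb R_+$, $D=\{0\}$ and affine $f$ and $g$, for which there is no Fritz John pair at $x_0$.*

**Proof.** (i) Let $x_0$ be a weak-vectorial solution. The set
$$B=\{(f(x)-f(x_0),g(x)):x\in X\}+\operatorname{icr}(K)\times\operatorname{icr}(D)$$
is convex, is open along $L=L(K)\times L(D)$ and does not contain $0$. Modulo $L$, the map $(f,g)$ is affine on $X$. So Lemma 5.1 gives a nonzero $(\varphi,\psi)\in B^+$.

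As in the proof of Theorem 5.3, $(\varphi,\psi)\in K^+\times D^+$ and the required inequality holds. At $x=x_0$ it gives $\psi(g(x_0))\ge0$, and feasibility gives the opposite inequality.

(ii) Apply Lemma 5.2 to $X$ at $x_0$. Choose $d\in W$ with $-d\notin\Gamma$, and write $W=\mathbb Rd\oplus Z$ and $\alpha(x)=f(x)d+g(x)$. Then $f(x_0)=0$ and $g(x_0)=0$. If $x\in X$ and $g(x)=0$, then $f(x)d\in\Gamma$, so $f(x)\ge0$. Thus $x_0$ is a solution. A Fritz John pair would be a nonzero element of $\Gamma^+$. □

From Corollaries 3.4 and 3.6 we obtain our last result.

**Corollary 6.2.** *Let $X$ be a closed convex subset of a complete metrizable topological linear space, or the positive cone of a vector lattice. Then the Fritz John rule holds for all problems $(CP)$ on $X$ if and only if $\operatorname{icr}(X)\ne\emptyset$.*

The assumption on $X$ cannot be replaced by vectorial closedness: by Theorems 4.4 and 6.1, the rule holds for all problems $(CP)$ on the cone $C$, whose intrinsic core is empty.

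## References

[1] M. Adán, V. Novo: Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness, Eur. J. Oper. Res. 149 (2003) 641–653.

[2] M. Adán, V. Novo: Proper efficiency in vector optimization on real linear spaces, J. Optim. Theory Appl. 121 (2004) 515–540.

[3] F. F. Bonsall: Sublinear functionals and ideals in partially ordered vector spaces, Proc. London Math. Soc. (3) 4 (1954) 402–418.

[4] D. V. Cuong, B. S. Mordukhovich, N. M. Nam, A. Cartmell: Algebraic core and convex calculus without topology, arXiv:2001.00276.

[5] R. Díaz Millán, V. Roshchina: The intrinsic core and minimal faces of convex sets in general vector spaces, arXiv:2107.07730.

[6] E. Ernst, M. Théra: A converse to the Eidelheit theorem in real Hilbert spaces, Bull. Sci. Math. 129 (2005) 381–397.

[7] E. Hernández, B. Jiménez, V. Novo: Weak and proper efficiency in set-valued optimization on real linear spaces, J. Convex Analysis 14 (2007) 275–296.

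[8] R. B. Holmes: Geometric Functional Analysis and its Applications, Springer, New York (1975).

[9] A. S. Kechris: Classical Descriptive Set Theory, Springer, New York (1995).

[10] V. L. Klee: Convex sets in linear spaces, Duke Math. J. 18 (1951) 443–466.

[11] V. L. Klee: Convex sets in linear spaces III, Duke Math. J. 20 (1953) 105–111.

[12] W. A. J. Luxemburg, A. C. Zaanen: Riesz Spaces I, North-Holland, Amsterdam (1971).

[13] S. Mazur: Über konvexe Mengen in linearen normierten Räumen, Studia Math. 4 (1933) 70–84.

[14] D. McCarthy, K. Mikkola, T. Thomas: Expected utility theory on mixture spaces without the completeness axiom, arXiv:2102.06898.

[15] V. Novo, C. Zălinescu: On relatively solid convex cones in real linear spaces, J. Optim. Theory Appl. 188 (2021) 277–290.

[16] M. S. Scott: Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775.
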